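# Nice Representations for Cone Optimization and the Limits of Copositive Programming

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** Cone Optimization, Nice Cones, Lifts, Copositive Programming, Completely Positive Matrices, Nonnegative Forms.

**AMS subject classifications:** 90C25, 90C46, 52A20, 14P10

## Abstract

Several duality theorems that need no constraint qualification assume that the cone is *nice* (facially dual complete). We ask when this can be arranged by adding variables, i.e., when a cone is a linear image of a finite dimensional nice cone.

For pointed closed semialgebraic cones and semialgebraic lifts, we give necessary and sufficient conditions. We deduce that the copositive and completely positive cones of every order are linear images of nice cones. So is every cone defined by a semialgebraic family of linear inequalities with at most two parameters. The cone of nonnegative forms of degree $2d$ in $n$ variables is a linear image of a nice cone, semialgebraic or not, if and only if $n\le3$, or $2d=2$, or $(n,2d)=(4,4)$. The lifts are large, and we make no claim of efficiency.

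It follows that copositive programming cannot model every convex semialgebraic set. For example, the nonnegative quartics in five variables are not a linear image of an affine section of any finite product of copositive, completely positive and semidefinite cones. The same holds for the convex hull associated with a small quadratically constrained quadratic program.

## 1 Introduction

We consider the conic optimization problem

$$v_P:=\sup_y\{\langle b,y\rangle : c-\mathcal A^*y\in K\},\tag{$\mathbb P$}$$

where $K$ is a closed convex cone in a finite dimensional space. The cone $K$ is *nice* if $K^*+F^\perp$ is closed for every face $F$. Tunçel and Wolkowicz [25, Corollary 3.5, Theorem 3.10] show that, for nice $K$ and finite $v_P$, a minimal representation of the linear constraints restores strong duality while the cone stays fixed. Pataki's extended duals [17] rest on the same hypothesis.

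Niceness belongs to the model rather than to the problem. If $K=\pi(C)$ with $\pi$ linear and $C$ nice, then every problem over $K$ is a problem over $C$. We call $(C,\pi)$ a *nice lift* of $K$. Our results are the following.

1. For pointed closed semialgebraic $K$, we characterize the existence of a semialgebraic nice lift. It suffices to cover $K$ by a sum of images of semialgebraic cones that need not be closed and are nice only in a local sense (Theorem 3.1).
2. The copositive cone $\mathrm{COP}_n$ and the completely positive cone $\mathrm{CP}_n$ have nice lifts for all $n$ (Theorems 4.1 and 4.2).
3. The cone $\{x:\langle u,x\rangle\ge0\ \forall u\in T\}$ has a nice lift whenever $T$ is semialgebraic and $\dim T\le2$ (Theorem 4.5). This can fail when $\dim T=3$.
4. The cone $\mathrm{Pos}_{n,2d}$ of nonnegative forms has a nice lift exactly when $n\le3$, or $2d=2$, or $(n,2d)=(4,4)$ (Theorem 5.3). This is Hilbert's list of sum of squares cases, shifted by one variable.
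5. Some explicit convex semialgebraic sets have no representation by copositive and completely positive cones of any orders (Theorem 5.4).

### 1.1 Background and Motivation

Nice cones are facially exposed [16], but the converse is false [20]. Linear sections of the semidefinite cone $\mathbb S^n_+$ are nice [25, Section 2.2.3]. Hence closed cones that are *spectrahedral shadows*, i.e., linear images of such sections, have nice lifts. Hyperbolicity cones are nice as well [13, 14], although a recent preprint [15] shows that they need not be spectrahedral shadows.

The cones studied here are in general neither nice nor spectrahedral shadows. The cone $\mathrm{COP}_n$ is not facially exposed for $n\ge2$ [7], and $\mathrm{CP}_n$ is not for $n\ge5$ [26]. Neither is a spectrahedral shadow for $n\ge5$ [2]. Exact duals for copositive programs have therefore needed separate constructions, e.g., [12]. Scheiderer proved that $\mathrm{Pos}_{n,2d}$ is a spectrahedral shadow only in Hilbert's cases [23]. His theorem on curves [22] gives semidefinite lifts when $\dim T\le1$, and $\mathrm{Pos}_{3,6}$ shows that these can fail when $\dim T=2$.

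Burer [3] showed that, for the feasible set $\mathcal F$ of a bounded mixed-binary linear system, $\operatorname{conv}\{(x,xx^T):x\in\mathcal F\}$ is a linear image of an affine section of a completely positive cone. Extensions to general quadratic or polynomial constraints use generalized cones or tensors [4, 18]. Theorem 5.4 shows that some such change of cone is unavoidable. We are not aware of an earlier obstruction to representations by $\mathrm{CP}_n$ and $\mathrm{COP}_n$ with $n$ unrestricted.

Describing lifts by finite dimensional spaces of functions follows Gouveia, Parrilo and Thomas [8] and Scheiderer [23]. The strategy of refuting a lift by a Taylor expansion at a generic point also comes from [23]. Our lifts need not be semialgebraic in that argument, so we first prove regularity by repeated averaging, an idea from the theory of functional equations [10].

### 1.2 Outline

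Section 2 introduces complete function cones. Section 3 proves the characterization, and Section 4 applies it to construct nice lifts. Section 5 treats nonexistence and its consequences for copositive programming. We conclude in Section 6.

## 2 Notation and Preliminary Results

Cones are convex, contain $0$, and lie in finite dimensional Euclidean spaces. They are not assumed closed unless this is stated. We write $S^*$ for the dual cone. A *face* of $S$ is a subcone $G$ such that $s,s'\in S$ and $s+s'\in G$ imply $s,s'\in G$. Every face satisfies $G=S\cap\operatorname{span}G$. We use

$$\mathrm{COP}_n=\{A\in\mathbb S^n:z^TAz\ge0\ \ \forall z\ge0\},\qquad \mathrm{CP}_n=\operatorname{cone}\{zz^T:z\ge0\}=\mathrm{COP}_n^*.$$

### 2.1 Nice and Locally Nice Cones

**Definition 2.1** *A cone $S$ has the* extension property *if, for every face $G$, every $\ell\in G^*$ agrees on $G$ with an element of $S^*$. It is* locally nice *if this holds for those $\ell\in G^*$ that vanish at some nonzero point of $G$.*

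For closed $S$, the cone $G^*$ is the closure of $S^*+G^\perp$. Thus the nice cones are the closed cones with the extension property.

**Lemma 2.2**

1. *Let $L$ be a subspace and let $G$ be the smallest face of the cone $S$ containing $S\cap L$. Every linear functional on $L$ that is nonnegative on $S\cap L$ is the restriction of an element of $G^*$.*
2. *The class of cones with a nice lift is closed under finite products, intersections with subspaces, and linear images.*

**Proof.** The subspace $L$ meets $\operatorname{relint}G$, so $(G\cap L)^*=G^*+L^\perp$; see [19, Sections 16, 18]. This is part 1.

Let $C$ be nice and let $F$ be a face of $C\cap L$. Then $F=C\cap\operatorname{span}F$. By part 1 and niceness, every element of $F^*$ agrees on $F$ with an element of $C^*$. Hence $C\cap L$ is nice. Products of nice cones are nice, since their faces are products of faces. Part 2 follows, using $\pi(C)\cap L=\pi(C\cap\pi^{-1}L)$. ■

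### 2.2 Semialgebraic Sets

We use semialgebraic choice, the Łojasiewicz inequality, and transfer to real closed fields; see [1].

**Lemma 2.3**

1. *Every bounded semialgebraic set $X$ carries a semialgebraic function $w:X\to[1,\infty)$ with compact sublevel sets.*
2. *Let $c(\theta,r)>0$ be semialgebraic on $\Theta\times[r_0,\infty)$. There is an integer $m$ such that, for each $\theta$, we have $r^{-m}\le c(\theta,r)\le r^m$ for all large $r$.*

**Proof.** For part 1, partition $X$ into finitely many locally closed semialgebraic sets $X_i$. On $X_i$ put $w(x)=\max\{1,1/\operatorname{dist}(x,\overline{X_i}\setminus X_i)\}$.

For part 2, the graph of $c(\theta,\cdot)$ has empty interior and a semialgebraic description of bounded complexity. So it lies in the zero set of a nonzero polynomial of degree at most $D$, with $D$ independent of $\theta$. Cauchy's root bound, applied to $c$ and to $1/c$, gives the claim with $m=D+1$. ■

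### 2.3 Complete Function Cones

**Definition 2.4** *A* function cone *on a semialgebraic set $X$ is a semialgebraic cone $P$ of nonnegative functions inside a finite dimensional space of semialgebraic functions on $X$. It is* complete *if the cone of restrictions $P|_Z$ is closed for every subset $Z\subseteq X$.*

The functions need not be continuous. Convergence of restrictions is pointwise convergence on $Z$.

**Lemma 2.5**

1. *Suppose that $\mathcal R$ generates the function cone $P$. Then $P$ is complete if, for every $Z$, every limit on $Z$ of a sequence $t_kg_k$ with $t_k\ge0$ and $g_k\in\mathcal R$ lies in $P|_Z$.*
2. *Completeness is preserved by finite sums, by composition with a semialgebraic map, and by multiplication by a fixed nonnegative semialgebraic function.*
3. *If $C$ is nice and semialgebraic, then $C^*$ is a complete function cone on $C$.*

**Proof.**

1. By Carathéodory's theorem, each member of $P$ is a sum of a bounded number of terms $tg$. The terms are nonnegative. If the sums converge on $Z$, then the terms are bounded on $Z$ and converge along a subsequence.
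2. Sums are covered by part 1. For composition with $\tau$, use the set $\tau(Z)$. For multiplication by $\omega$, use $Z\cap\{\omega>0\}$.
3. A limit on $Z$ of elements of $C^*$ is a limit on $L=\operatorname{span}Z$, so it is nonnegative on $C\cap L$. Apply Lemma 2.2, part 1, and then niceness. ■

## 3 A Characterization of Nice Lifts

**Theorem 3.1** *Let $K$ be a pointed closed semialgebraic cone. The following are equivalent.*

1. *$K$ is a linear image of a semialgebraic nice cone.*
2. *$K=\sum_{i=1}^p\pi_i(S_i)$, where the $\pi_i$ are linear and the $S_i$ are semialgebraic locally nice cones, not necessarily closed.*
3. *Some complete function cone on $K$ contains the restrictions of all elements of $K^*$.*

The proof uses two constructions. The first closes a cone without losing the extension property. The second supplies the extensions that a locally nice cone lacks.

### 3.1 Closing a Cone

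**Proposition 3.2** *Let $S\subseteq\mathbb R^N$ be a semialgebraic cone that has the extension property and a pointed closure. Then $S$ is the projection of a semialgebraic nice cone in $\mathbb R^{N+1}$.*

**Proof.** Assume $S\ne\{0\}$. Choose $e\in\operatorname{int}S^*$, and put $H=\{s:\langle e,s\rangle=1\}$ and $B=S\cap H$. The set $B$ is bounded. With $w$ from Lemma 2.3, the sets $B_r=\operatorname{conv}\{s\in B:w(s)\le r\}$ are compact, increase to $B$, and are nonempty for $r\ge r_0$. By the same lemma, there is an $m\geq 0$ such that $r^m\operatorname{dist}(s,B_r)^2\to\infty$ for every $s\in H\setminus B$. Define on $H$

$$\psi_\rho(s)=\|s\|^2+\sup_{r_0\le r\le\rho}r^m\operatorname{dist}(s,B_r)^2,\qquad \varphi=\sup_{\rho\ge r_0}\psi_\rho .$$

Each $\psi_\rho$ is finite and convex. The function $\varphi$ is semialgebraic and lower semicontinuous, its domain is $B$, and it is strictly convex there. Therefore

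$$C=\{t(s,\tau):t\ge0,\ s\in B,\ \tau\ge\varphi(s)\}\ \cup\ (\{0\}\times\mathbb R_+)$$

is a pointed closed semialgebraic cone that projects onto $S$.

We verify the extension property at a face $F$ of $C$. If $\dim F\le1$, a multiple of an element of $\operatorname{int}C^*$ is the required extension. If $\dim F\ge2$, strict convexity shows that $F$ contains a point strictly above the graph of $\varphi$, so $(0,1)\in F$. It follows that $F=C\cap(G\times\mathbb R)$ for a face $G$ of $S$.

An element of $F^*$ has the form $\beta\tau-a(s)$ with $\beta\ge0$ and $a$ linear. If $\beta=0$, it extends by the hypothesis on $S$. So let $\beta=1$, which means that $a\le\varphi$ on $G\cap H$.

On $H\cap\operatorname{span}G$, the function $\varphi-a$ is lower semicontinuous with bounded domain $G\cap H$. It attains its minimum at some $z\in G\cap H$. Fix $\rho$ with $z\in B_\rho$, so that $\varphi(z)=\psi_\rho(z)$.

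Let $z'\in G\cap H$ and $z_t=z+t(z'-z)$ for $0\le t\le1$. This segment lies in some $B_{\rho'}$. Hence $\operatorname{dist}(z_t,B_r)$ is at most $t\|z'-z\|$ for $r\ge\rho$, and is zero for $r\ge\rho'$. Thus $\varphi(z_t)\le\psi_\rho(z_t)+O(t^2)$, and

$$(\psi_\rho-a)(z_t)\ge(\psi_\rho-a)(z)-O(t^2).$$

Convexity gives $(\psi_\rho-a)(z')\ge(\psi_\rho-a)(z)\ge0$. We have shown that $a\le\psi_\rho$ on $G\cap H$.

Since $\psi_\rho$ is finite on $H$, separation gives a linear $b$ with $b\le\psi_\rho$ on $H$ and $a\le b$ on $G\cap H$. Then $b-a\in G^*$ agrees on $G$ with some $u\in S^*$. The functional $b-u$ equals $a$ on $G$ and is at most $\varphi$ on $B$. So $\tau-(b-u)(s)$ is the required extension. ■

### 3.2 Completing a Locally Nice Cone

We extend strictly positive functionals by adding a weighted quadratic penalty. The new functions could create new missing limits. To prevent this, we multiply the penalty by a factor that tends to infinity as the data degenerate.

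**Proposition 3.3** *If $S$ is a semialgebraic locally nice cone, then $S^*$ is contained in a complete function cone on $S$.*

**Proof.** By Lemma 2.5, part 2, we may work on $X=\{s\in S:\|s\|=1\}$ and then extend by positive homogeneity. Take $w$ on $X$ from Lemma 2.3. Below, $\ell$ denotes a linear functional and $Q$ a positive semidefinite quadratic form.

Let $\Theta$ be the set of pairs $\theta=(\ell,Q)$ with $\ell>0$ on $X\cap\{Q=0\}$. By compactness,

$$c(\theta,r)=\min\{c\ge1:\ \ell+cQ\ge1/c\ \text{ on }\{w\le r\}\}$$

exists. It is semialgebraic and nondecreasing in $r$. Lemma 2.3 gives one exponent $m$, and constants $c_\theta$, with $c(\theta,r)\le c_\theta r^m$ for all $r\ge1$. With $\omega=w^m$ we obtain

$$\ell+c_\theta\,\omega Q\ \ge\ \frac1{c_\theta\,\omega}\quad\text{on }X,\qquad\text{for all }\theta=(\ell,Q)\in\Theta.\tag{3.1}$$

Call a triple $(\ell,Q,c)$ *admissible* if

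$$c\ge2,\qquad \|\ell\|+\|Q\|\le c,\qquad \ell+\omega Q\ge\frac1{c\,\omega}\ \text{ on }X .$$

The admissible triples form a closed semialgebraic set. Let $P$ be generated by three families: the elements of $S^*$; all functions $\omega Q$; and the functions $\ell+c\,\omega Q$ with $(\ell,Q,c)$ admissible. Fix a nonempty $Z\subseteq X$ and put $L=\operatorname{span}Z$.

*Claim: if $\ell\ge0$ on $S\cap L$, then $\ell|_Z\in P|_Z$.* By Lemma 2.2 we may assume $\ell\in G^*$, where $G$ is a face containing $Z$. If $\ell$ vanishes at a nonzero point of $G$, use local niceness. Otherwise $(\ell,Q)\in\Theta$ for $Q=\operatorname{dist}(\cdot,\operatorname{span}G)^2$. By (3.1), the triple $(\ell,c_\theta Q,c)$ is admissible for large $c$. The corresponding generator equals $\ell$ on $Z$. This proves the claim.

We now apply Lemma 2.5, part 1, one family at a time. The claim handles limits from $S^*$. Positive semidefinite forms that are bounded at each point of $Z$ are bounded as forms on $L$, which handles the second family.

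For the third family, let $g_k=\ell_k+c_k\omega Q_k$ and suppose that $t_kg_k\to g$ on $Z$. If $c_k$ has a bounded subsequence, then a subsequence of $g_k$ converges to a generator of this family. That generator is strictly positive on $X$. So $t_k$ is bounded along the subsequence, and $g\in P|_Z$.

Suppose instead that $c_k\to\infty$. Since $g_k\ge\frac12c_k\omega Q_k$, a subsequence of $t_kc_kQ_k$ converges on $L$ to some $Q$. Then $t_k\ell_k$ converges on $L$ to some $\ell$. For $x\in X\cap L$,

$$t_k\ell_k(x)\ \ge\ -\frac{\omega(x)}{c_k}\,t_kc_kQ_k(x)\ \longrightarrow\ 0 .$$

Thus $\ell\ge0$ on $S\cap L$. By the claim, $g=(\ell+\omega Q)|_Z\in P|_Z$. ■

### 3.3 Proof of Theorem 3.1

The implication $1\Rightarrow2$ is immediate.

For $2\Rightarrow3$, choose semialgebraic maps $\tau_i:K\to S_i$ with $x=\sum_i\pi_i\tau_i(x)$. Proposition 3.3 gives complete cones $P_i\supseteq S_i^*$. The cone $\sum_iP_i\circ\tau_i$ is complete. It contains each $u\in K^*$, because $u=\sum_i(\pi_i^*u)\circ\tau_i$ and $\pi_i^*u\in S_i^*$.

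For $3\Rightarrow1$, let $P$ be the complete cone and put $V=P-P$. Since $K$ is pointed, $V$ contains the restrictions of all linear functionals. Let $\sigma:K\to V^*$ be evaluation, and let $\pi$ be the adjoint of $u\mapsto u|_K$. Then $P^*\subseteq V^*$ is pointed, $\pi\sigma(x)=x$, and $\pi(P^*)\subseteq K$. Put

$$C_Z=P^*\cap\operatorname{span}\sigma(Z),\qquad S=\bigcup_{Z\subseteq K}\operatorname{relint}C_Z .$$

Sets $Z$ with at most $\dim V$ points suffice, so $S$ is semialgebraic. Since $C_Z$ spans $\operatorname{span}\sigma(Z)$, we have

$$\operatorname{relint}C_Z+\operatorname{relint}C_{Z'}\subseteq\operatorname{relint}C_{Z\cup Z'}.$$

Thus $S$ is a cone. It contains $\sigma(K)$, so $\pi(S)=K$.

Let $G$ be a face of $S$ and put $Z=\{x:\sigma(x)\in G\}$. Suppose that $s\in G\cap\operatorname{relint}C_{Z'}$ and $x\in Z'$. Then $s-\epsilon\sigma(x)\in S$ for small $\epsilon>0$, so $x\in Z$. Hence $\operatorname{span}G=\operatorname{span}\sigma(Z)$, and $\operatorname{relint}C_Z\subseteq G\subseteq C_Z$. Consequently

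$$G^*=C_Z^*=\overline{P+\sigma(Z)^\perp}=P+\sigma(Z)^\perp\subseteq S^*+G^\perp ,$$

where the third equality holds because $P|_Z$ is closed. So $S$ has the extension property, and Proposition 3.2 applies. ■

## 4 Cones with Nice Lifts

### 4.1 Completely Positive and Copositive Cones

The rotation argument in the next proof is familiar from the study of the interior of $\mathrm{CP}_n$; see [6].

**Theorem 4.1** *For every $n$, the cone $\mathrm{CP}_n$ has a semialgebraic nice lift.*

**Proof.** Group the generators $yy^T$ by the support of $y$. By Theorem 3.1, it suffices to show that $S=\operatorname{cone}\{yy^T:y\in\mathbb R^k,\ y>0\}$ is locally nice for each $k$.

Let $G$ be a face of $S$, and let $\ell\in G^*$ vanish at a nonzero point of $G$. Then $y^T\ell y=0$ for some $y>0$ with $yy^T\in G$. Choose $\sum_{i=1}^py_iy_i^T\in\operatorname{relint}G$ with all $y_i>0$, and put $L=\operatorname{span}\{y_i\}$. Every matrix in $G$ has range in $L$.

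Let $v=\sum_i\lambda_iy_i$ with $\|\lambda\|=1$, and put $Y=[\,y\ y_1\cdots y_p\,]$. Multiply $Y$ on the right by a rotation through a small angle $\vartheta$ in the plane of $(1,0)$ and $(0,\lambda)$. The matrix $YY^T\in G$ is unchanged, all columns remain positive, and the first column becomes $y\cos\vartheta+v\sin\vartheta$. Since $G$ is a face, $(y+tv)(y+tv)^T\in G$ for small $|t|$. Hence

$$0\le(y+tv)^T\ell(y+tv)+(y-tv)^T\ell(y-tv)=2t^2\,v^T\ell v .$$

Thus $\ell$ is positive semidefinite on $L$. If $\Pi$ is the orthogonal projection onto $L$, then $\Pi\ell\Pi\in S^*$ agrees with $\ell$ on $G$. ■

**Theorem 4.2** *For every $n$, the cone $\mathrm{COP}_n$ has a semialgebraic nice lift.*

**Proof.** We construct a complete cone $P_n\supseteq\mathrm{COP}_n^*$ on $\mathrm{COP}_n$ by induction, starting with $P_0=\{0\}$.

Fix a nonempty $I\subseteq\{1,\dots,n\}$ with complement $J$. Let $K_I$ be the set of $A\in\mathrm{COP}_n$ that have a *zero* with support $I$, i.e., a vector $\bar z\ge0$ with that support and $\bar z^TA\bar z=0$. Every such zero minimizes the form over $\mathbb R^n_+$. Therefore

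$$A\bar z\ge0,\qquad A_{II}\bar z_I=0,\qquad A_{II}\succeq0 .$$

For $A\in K_I$, let $J_0=\{j\in J:A_{Ij}\in\operatorname{range}A_{II}\}$, $J_1=J\setminus J_0$, and $E=I\cup J_0$. We define three matrices, padded with zeros, that depend only on $A$ and $I$.

- Let $M=A_{EI}A_{II}^\dagger A_{IE}$. It is positive semidefinite.
- Let $H=A_{J_0J_0}-A_{J_0I}A_{II}^\dagger A_{IJ_0}$. For $v\ge0$ and large $t$, the vector $z=(t\bar z_I-A_{II}^\dagger A_{IJ_0}v,\ v,\ 0)$ is nonnegative and $z^TAz=v^THv$. So $H$ is copositive, and we regard it as an element of $\mathrm{COP}_{|J|}$.
- For $j\in J_1$, the functional $v\mapsto A_{jI}v$ is nonzero on $\ker A_{II}$. It is nonnegative on the positive vectors of that kernel, since they are zeros of $A$. These vectors form a nonempty relatively open set, so the functional is strictly positive on them. By Farkas' lemma it agrees on $\ker A_{II}$ with $\nu_j^Tv$ for some $\nu_j\ge0$, which we choose semialgebraically. Let $N$ be symmetric with $N_{Ij}=\nu_j$ for $j\in J_1$ and all other entries zero.

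Put $A'=M+H+N$, and let $\bar z$ be any zero of $A$ with support $I$. The $EE$ block of $A-A'$ vanishes, and $(A-A')\bar z=0$. So, for $z\ge0$ near $\bar z$,

$$z^T(A-A')z=(z-\bar z)^T(A-A')(z-\bar z)=O(\|z-\bar z\|\,\|z_{J_1}\|).$$

On the other hand, $z^TA'z\ge z^TNz\ge\gamma\|z_{J_1}\|$ for some $\gamma>0$, because $\nu_j^T\bar z_I>0$. Hence

$$z^TAz=(1+o(1))\,z^TA'z\qquad\text{as }z\to\bar z,\ z\ge0.\tag{4.1}$$

Extend $M,N,H$ by zero outside $K_I$, and call the resulting maps $M_I,N_I,H_I$. Let $\mathcal N$ be the polyhedral cone of nonnegative symmetric matrices. By Lemma 2.5,

$$P'=\sum_{I\neq\emptyset}\Big((\mathbb S^n_+)^*\circ M_I+\mathcal N^*\circ N_I+P_{n-|I|}\circ H_I\Big)$$

is complete. Set $P_n=\mathrm{COP}_n^*+P'$.

It remains to consider a limit $g(A)=\lim t_kz_k^TAz_k$ on a set $Z$, where the $z_k\ge0$ are unit vectors converging to $\bar z$. If $t_k$ has a bounded subsequence, then $g\in\mathrm{COP}_n^*|_Z$. Otherwise $\bar z$ is a zero of every $A\in Z$, so $Z\subseteq K_I$ for the support $I$ of $\bar z$. By (4.1), $g(A)=\lim t_kz_k^TA'z_k$ on $Z$. This is a limit of members of $P'$, so $g\in P'|_Z$. Thus $P_n$ is complete, and Theorem 3.1 applies. ■

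### 4.2 Two-Parameter Systems and Quaternary Quartics

Let $\mathcal T$ be an affine variety over a real closed field $\mathbb F$. A *definite representation* of $p\in\mathbb F[\mathcal T]$ is an identity $p=\Phi^Ta\,\Phi$. Here $\Phi$ is a vector and $a$ is a symmetric matrix, both over $\mathbb F[\mathcal T]$, and $a(z)\succ0$ for every $z\in\mathcal T(\mathbb F)$. Sums of squares are the case $a=I$.

**Proposition 4.3** *Let $\mathcal T$ be an affine variety over $\mathbb R$ with $\mathcal T(\mathbb R)$ compact, and let $\phi:\mathcal T\to\mathbb R^N$ be polynomial. Put $p_x=\langle x,\phi\rangle$ and $K=\{x:p_x\ge0\text{ on }\mathcal T(\mathbb R)\}$. Suppose that, for every real closed $\mathbb F\supseteq\mathbb R$ and every $x\in\mathbb F^N$ with $p_x\ge0$ on $\mathcal T(\mathbb F)$, the polynomial $p_x$ has a definite representation. Then $K$ has a semialgebraic nice lift.*

**Proof.** The points $x\in K$ with a definite representation of size and degree at most $D$ form a semialgebraic set $K^{(D)}$. We have $K^{(D)}=K$ for some $D$. Otherwise the compactness theorem gives a real closed $\mathbb F\supseteq\mathbb R$ and a point of $K(\mathbb F)$ outside every $K^{(D)}(\mathbb F)$, contrary to the hypothesis.

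Split off the lineality space of $K$, which is nice. It remains to verify condition 3 of Theorem 3.1 on the pointed part. Choose $\Phi_x$ and $a_x$ semialgebraically in $x$. Write $\Phi_x(z)=M(x)\mu(z)$, where $\mu$ is the vector of monomials of degree at most $D$. Let $P$ be generated by the functions

$$g_{\zeta,z}(x)=(M(x)\zeta)^Ta_x(z)\,(M(x)\zeta),\qquad \zeta\text{ arbitrary},\quad z\in\mathcal T(\mathbb R).$$

They are nonnegative and span a finite dimensional space. Nonnegative multipliers can be absorbed into $\zeta$.

Suppose that $g_{\zeta_k,z_k}$ converges on $Z$. We may assume that $z_k\to z$, and that $\zeta_k$ is orthogonal to $\bigcap_{x\in Z}\ker M(x)$. Since $a_x(z)\succ0$, the sequence $M(x)\zeta_k$ is bounded for each $x\in Z$. Hence $\zeta_k$ is bounded, and the limit is some $g_{\zeta,z}|_Z$. So $P$ is complete, and in particular closed. It contains each functional $x\mapsto p_x(z)$, and therefore all of $K^*$. ■

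**Lemma 4.4** *Let $\mathcal T$ be a nonsingular irreducible affine variety over a real closed field $\mathbb F$, with $\mathcal T(\mathbb F)$ bounded. Let $\mathfrak a$ be an invertible ideal and let $p\in\mathfrak a^2$. At $z\in\mathcal T(\mathbb F)$ write $p=f^2u$, where $f$ generates $\mathfrak a$ locally. Suppose that $u(z)>0$, except at finitely many points $z_j$ where $u(z_j)=0$. Suppose also that, for local parameters $\xi$ at each $z_j$ and some $m\geq1$, the series $u-\|\xi\|^{2m}$ is a sum of squares in $\mathbb F[[\xi]]$. Then $p$ has a definite representation.*

**Proof.** Let $\mathfrak m_z$ denote the maximal ideal at $z$. Truncating the squares at $z_j$ gives, in the local ring,

$$u=\sum_is_i^2+\|\xi\|^{2m}+r,\qquad r\in\mathfrak m_{z_j}^{2m+1}.$$

Let $\Psi$ list the $s_i$ and the monomials of degree $m$ in $\xi$. Then $u=\Psi^Tb\,\Psi$, where $b$ is a symmetric matrix over the local ring and $b(z_j)$ is diagonal with positive diagonal entries. The ideal $(\Psi)$ is $\mathfrak m_{z_j}$-primary. So there is an ideal $\mathfrak b$ that localizes to $(f\Psi)$ at each $z_j$ and to $\mathfrak a$ elsewhere. We have $p\in\mathfrak b^2$, since this holds locally.

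The surjection $\operatorname{Sym}^2\mathfrak b\to\mathfrak b^2$ is an isomorphism away from the $z_j$. Its kernel therefore has finite length and is the direct sum of its localizations at the $z_j$. Hence $p$ has a preimage $\alpha$ whose localization at each $z_j$ is $\sum_{k,l}b_{kl}(f\Psi_k)(f\Psi_l)$.

For every $z\in\mathcal T(\mathbb F)$, the element $\alpha$ defines a positive definite form on the dual of $\mathfrak b/\mathfrak m_z\mathfrak b$. At $z_j$ this holds because $b(z_j)\succ0$ and $f\Psi$ generates $\mathfrak b$. Elsewhere it holds because $u(z)>0$.

Let $\Phi$ generate $\mathfrak b$, and write $\alpha=\sum_{k,l}a_{kl}\Phi_k\Phi_l$ with $a$ symmetric. Let the columns of $B$ generate the relations among the $\Phi_k$. The dual of $\mathfrak b/\mathfrak m_z\mathfrak b$ is $\ker B(z)^T$, so $a(z)$ is positive definite on that kernel.

We finish as in Finsler's lemma. On the closed bounded semialgebraic set $\{(z,v):\|v\|=1,\ v^Ta(z)v\le0\}$, the function $\|B(z)^Tv\|^2$ is bounded below by a positive element of $\mathbb F$. Thus $a+\lambda BB^T\succ0$ on $\mathcal T(\mathbb F)$ for large $\lambda\in\mathbb F$. Since $B^T\Phi=0$, we get $p=\Phi^T(a+\lambda BB^T)\Phi$. ■

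An element of a ring is *psd* if it is nonnegative under every homomorphism to a real closed field. A regular function that is nonnegative near a nonsingular point is psd in the completed local ring $\mathbb F[[\xi]]$. Indeed, every such homomorphism sends the maximal ideal to infinitesimals over $\mathbb F$, so transfer applies. We use three known results.

- Every psd element of $\mathbb F[[\xi_1,\xi_2]]$ is a sum of squares (Scheiderer [21]).
- Every nonnegative ternary quartic is a sum of squares (Hilbert).
- A nonnegative quaternary quartic with more than $11$ real projective zeros is a sum of squares (Choi, Lam and Reznick [5]).

The last two hold over every real closed field, by transfer.

**Theorem 4.5** *The following cones have semialgebraic nice lifts:*

1. *$\{x:\langle u,x\rangle\ge0\ \forall u\in T\}$, for every semialgebraic set $T$ with $\dim T\le2$;*
2. *$\mathrm{Pos}_{4,4}$.*

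**Proof.** *Part 1.* After normalizing the nonzero elements of $T$ and taking the closure, we may assume that $T$ is compact. We first write $T=\phi(\mathcal T(\mathbb R))$, where $\phi$ is polynomial and $\mathcal T$ is a nonsingular affine surface with compact real locus.

The set $T$ is a finite union of sets $\{g_1\ge0,\dots,g_l\ge0\}$ [1, Theorem 2.7.2]. Each is the projection of the compact algebraic set $\{g_i=t_i^2\ \forall i\}$, which has the same dimension. Resolve the singularities of its Zariski closure [9], and repeat on the singular locus. The resulting varieties are projective over affine ones, so deleting a quadric without real points makes them affine. Multiply those of lower dimension by circles, and take the disjoint union.

Now let $p\ge0$ on $\mathcal T(\mathbb F)$. The coordinate ring is a product of regular domains, and definite representations on the factors combine block diagonally. So assume that $\mathcal T$ is irreducible and $p\ne0$. Write $\operatorname{div}p=2D+D'$ with $D,D'$ effective and $D'$ reduced, and let $\mathfrak a$ be the ideal of $D$.

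In the notation of Lemma 4.4, $u$ is a local equation of $D'$. It is locally nonnegative, since it equals $p/f^2$ on a dense set. Its real zeros are therefore singular points of $D'$, and these are finite in number. Near each of them, the Łojasiewicz inequality gives $u\ge\|\xi\|^{2m}$ for large $m$. By Scheiderer's theorem, $u-\|\xi\|^{2m}$ is a formal sum of squares. Lemma 4.4 and Proposition 4.3 apply.

*Part 2.* Let $\mathcal T$ be the unit sphere in four variables, and let $p$ be a nonnegative quartic over $\mathbb F$. We may assume that $p$ is not a sum of squares. Then it has finitely many zeros on $\mathcal T(\mathbb F)$. Rotate one of them to $e_1$ and write

$$p=x_1^2q_2+x_1q_3+q_4,$$

where $q_i$ is a form of degree $i$ in $\xi=(x_2,x_3,x_4)$. If $q_2=0$, nonnegativity forces $q_3=0$, and $p$ is a sum of squares by Hilbert's theorem. So $q_2\neq0$.

For large $m$, the series $p|_{\mathcal T}-\|\xi\|^{2m}$ is psd and has the nonzero positive semidefinite quadratic part $q_2$. By the formal splitting lemma, it equals $\eta_1^2+h(\eta_2,\eta_3)$ in suitable coordinates. Setting $\eta_1=0$ shows that $h$ is psd, so $h$ is a sum of squares. Apply Lemma 4.4 with $\mathfrak a=(1)$, and then Proposition 4.3. ■

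## 5 Failure of Nice Lifts and of Copositive Representations

### 5.1 A Regularity Lemma

A map is *generically continuous* if its restriction to some comeager set is continuous. A Borel relation between Euclidean spaces with nonempty sections has a generically continuous selection. This follows from the Jankov–von Neumann theorem [11, (18.1), (21.6), (8.38)].

**Lemma 5.1** *Let $k\ge2$ and let $\sigma:\mathbb R^k\to\mathbb R^N$ be generically continuous. There are a comeager set $Y$, a point $y_0\in Y$, and $k+1$ lines through $y_0$, any $k$ of them with independent directions, such that the following holds. If $\langle h,\sigma\rangle$ vanishes on these lines, then*

$$\langle h,\sigma(y)\rangle=Q(y-y_0)+o(\|y-y_0\|^2)\qquad\text{as }y\to y_0\text{ in }Y,$$

*for some quadratic form $Q$ that vanishes on their directions.*

**Proof.** Write points as $y=(t,y')\in\mathbb R\times\mathbb R^{k-1}$, and identify the line $y'=a+tb$ with $(a,b)\in\mathbb R^{2k-2}$. The *fiber* of a point or a line is the set of objects incident to it, parametrized by $b$ or by $t$.

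For a comeager set $G$ of points or of lines, let $G^\sharp$ consist of the objects of the other kind whose fiber meets $G$ in a comeager set. It is comeager by the Kuratowski–Ulam theorem [11, (8.41)]. If $G$ is a set of points, then $G^{\sharp\sharp}=\mathbb R^k$. This follows from the same theorem, because for fixed $(t_0,y')$ the map $(b,t)\mapsto(t,y'+(t-t_0)b)$ is a diffeomorphism on $\{t\ne t_0\}$.

*Step 1: continuous fields of subspaces.* A *field* is a continuous map from a comeager set of points, or of lines, to the subspaces of $\mathbb R^N$. Continuity refers to the orthogonal projections $\Pi_U$. Two fields of opposite kinds are *orthogonal* if their values at all incident pairs are. Incident pairs in prescribed comeager sets are dense, so orthogonality depends only on generic values.

Let $U$ be a field with domain $G\cap O$, where $G$ is comeager and $O$ is open and dense. For $\lambda\in G^\sharp$, let $W(\lambda)$ be the span of the values of $U$ on the fiber of $\lambda$. If $\lambda_i\to\lambda$ in $G^\sharp$, each vector of $W(\lambda)$ is a limit of vectors of $W(\lambda_i)$, because $G$ is dense in these fibers. So $\dim W$ is lower semicontinuous. It is therefore locally constant on $G^\sharp\cap O'$ for some open dense $O'$, and $W$ is continuous there. We put $U^\sharp=W^\perp$ on $G^\sharp\cap O'$. This is the largest field orthogonal to $U$.

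The map $U_0(y)=\mathbb R\sigma(y)$ is a field on a suitable comeager set. Put

$$E_0=U_0^\sharp,\qquad U=E_0^\sharp,\qquad E=U^\sharp .$$

Since $G^{\sharp\sharp}=\mathbb R^k$, the fields $U$ and $E$ have open dense domains. By maximality, $U_0\subseteq U$ and $E=E_0$ generically. Hence $U=E^\sharp$ generically.

*Step 2: averaging gains half a derivative.* For $\chi\in C_c^\infty(\mathbb R)$ and $\psi\in C_c^\infty(\mathbb R^{k-1})$, put

$$Tf(a,b)=\psi(b)\int\chi(t)f(t,a+tb)\,dt,\qquad T'g(t,y')=\chi(t)\int\psi(b)g(y'-tb,b)\,db .$$

Both map the Sobolev space $H^r$ into $H^{r+1/2}$ for $r\ge0$. We recall the proof of this classical property of the X-ray transform.

Take Fourier transforms in $a$ and $y'$, with dual variable $\xi$, and in $b$, with dual variable $\eta$. Write $\langle\xi\rangle=(1+\|\xi\|^2)^{1/2}$. For fixed $\xi$, the operators have kernels proportional to $\chi(t)\hat\psi(\pm(\eta-t\xi))$. The absolute integral of such a kernel is $O(1)$ in $\eta$ and $O(\langle\xi\rangle^{-1})$ in $t$. By Schur's test, the $L^2$ operator norm is $O(\langle\xi\rangle^{-1/2})$.

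For $T$, we have $\langle(\xi,\eta)\rangle=O(\langle\xi\rangle\langle\eta-t\xi\rangle)$ on the support of $\chi$, and the decay of $\hat\psi$ absorbs powers of the second factor. For $T'$, each derivative in $t$ costs a factor $O(\langle\xi\rangle)$, and fractional orders follow by interpolation. This gives both bounds.

*Step 3: the fields are smooth.* Suppose that $\Pi_E$ is continuous and locally in $H^r$ on an open dense set $O$. For $y$ in an open dense set, $U(y)^\perp$ is spanned by the $E(\lambda)$ with $\lambda\in O$ passing through $y$. Fix such a point $y_*$. Choose $\psi\ge0$ supported on slopes of lines of $O$ through $y_*$, and positive at finitely many slopes that already give this span. Near $y_*$, the matrix

$$A(t,y')=\int\psi(b)\,\Pi_E(y'-tb,b)\,db$$

is continuous and positive semidefinite, and it is locally in $H^{r+1/2}$ by Step 2. Its range lies in $U(y)^\perp$, with equality at $y_*$ and hence nearby.

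Thus $\Pi_U$ is the spectral projection of $A$ for the eigenvalues near zero, which is a smooth function of $A$. Smooth functions preserve $H^s_{\rm loc}\cap L^\infty_{\rm loc}$ for $s\ge0$ [24, Lemma A.9]. So $\Pi_U$ is locally in $H^{r+1/2}$ on an open dense set.

The same argument applies with $U$ and $E$ exchanged. Start at $r=0$ and repeat finitely often. By the Sobolev embedding theorem, $\Pi_U$ is $C^2$ on an open dense set $\Omega$.

*Step 4: the expansion.* Let $Y\subseteq\Omega$ be a comeager set on which $\sigma$ is continuous and $\sigma(y)\in U(y)$. Choose $y_0\in Y\cap(\operatorname{dom}E_0)^\sharp$, and choose lines $\lambda_0,\dots,\lambda_k\in\operatorname{dom}E_0$ through $y_0$ in general position.

If $\langle h,\sigma\rangle$ vanishes on these lines, then $h\in E_0(\lambda_i)$ for all $i$. So the $C^2$ map $g(y)=\Pi_U(y)h$ vanishes on them near $y_0$. Hence $g(y)=B(y-y_0)+o(\|y-y_0\|^2)$, where $B$ is a vector of quadratic forms that vanish on their directions. On $Y$ we have $\langle h,\sigma\rangle=\langle g,\sigma\rangle$. Take $Q=\langle B,\sigma(y_0)\rangle$. ■

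Let $\Gamma\subset\mathbb R^k$ be the union of the coordinate axes and the line spanned by $(1,\dots,1)$. Put $q(y)=y_1y_2$, which is nonnegative on $\Gamma$.

**Corollary 5.2** *Let $k\ge2$. There is no generically continuous $\sigma:\mathbb R^k\to\mathbb R^N$ such that every invertible affine map $A$ of $\mathbb R^k$ admits a vector $h_A$ with*

$$\langle h_A,\sigma(y)\rangle=0\ \text{ whenever }Ay\in\Gamma,\qquad \langle h_A,\sigma(y)\rangle+q(Ay)\ge0\ \text{ for all }y.\tag{5.1}$$

**Proof.** Choose $A$ mapping the lines of Lemma 5.1 onto $\Gamma$, and let $A_0$ be its linear part. Since $Y$ is dense, (5.1) shows that $Q+q\circ A_0$ is positive semidefinite. This form vanishes on $k$ independent directions, so it is zero. But it is positive on the direction of the remaining line. ■

### 5.2 Nonnegative Forms

We identify $\mathrm{Pos}_{n,2d}$ with the nonnegative polynomials of degree at most $2d$ in $n-1$ variables. Consider two cases:

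$$\begin{aligned}(k,j)&=(2,3):&f_0(y)&=y_1^2y_2^2(y_1-y_2)^2,\\ (k,j)&=(3,2):&f_0(y)&=(y_1y_2-y_1y_3)^2+(y_1y_2-y_2y_3)^2 .\end{aligned}$$

In each case $f_0$ has degree $2j$ and real zero set $\Gamma$. Moreover, if $q(y)=-s<0$, then $f_0(y)\ge s^j$. In the first case this holds because $(y_1-y_2)^2\ge4s$. In the second it holds because one of $y_1y_3$ and $y_2y_3$ is nonnegative. Since $st^{2j-2}\le s^j+t^{2j}$, we get

$$f(y,t):=f_0(y)+t^{2j-2}q(y)+t^{2j}\ \ge\ 0\qquad\text{on }\mathbb R^{k+1}.$$

**Theorem 5.3** *Let $n,d\ge1$. The cone $\mathrm{Pos}_{n,2d}$ has a nice lift if and only if $n\le3$, or $2d=2$, or $(n,2d)=(4,4)$. In these cases the lift can be chosen semialgebraic.*

**Proof.** For $2d=2$ the cone is $\mathbb S^n_+$. For $n\le3$ it is defined by evaluations on a sphere of dimension at most two. So Theorem 4.5 covers the remaining listed cases.

In every other case, $n-1\ge k+1$ and $d\ge j$ for one of the two pairs $(k,j)$. By Lemma 2.2, it suffices to treat the linear section $K=\mathrm{Pos}_{k+2,2j}$, which consists of polynomials $p(y,t)$. Suppose that $K=\pi(C)$ with $C$ nice.

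For $y\in\mathbb R^k$, let

$$F_y=\{p\in K:\ p(y,t)=O(t^{2j-2})\text{ as }t\to0\},$$

and let $\ell_y(p)$ be the coefficient of $t^{2j-2}$ in $p(y,t)$. Then $F_y$ is a face of $K$, and $\ell_y\ge0$ on $F_y$. Niceness at the face $C\cap\pi^{-1}F_y$ gives a vector $\sigma(y)$ with

$$\sigma(y)\perp C\cap\pi^{-1}F_y,\qquad \sigma(y)+\pi^*\ell_y\in C^*.$$

The second condition on the pair $(y,\sigma)$ is closed. The first fails on a projection of a countable union of compact sets. The relation is therefore Borel, and we may choose $\sigma$ generically continuous.

For an invertible affine $A$, choose $h_A\in C$ with $\pi h_A=p_A$, where $p_A(y,t)=f(Ay,t)$. Then $\ell_y(p_A)=q(Ay)$, and $p_A\in F_y$ whenever $Ay\in\Gamma$. So (5.1) holds, contrary to Corollary 5.2. ■

The cone $\mathrm{Pos}_{4,6}$ is defined by evaluations on a three dimensional sphere. Hence the bound $\dim T\le2$ in Theorem 4.5 is sharp.

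### 5.3 Limits of Copositive Programming

Let $\mathcal F=\{W\in\mathbb S^4:W^2=W,\ \operatorname{trace}W=1\}$, a compact set defined by quadratic and linear equations. Minimizing a quadratic function over $\mathcal F$ amounts to linear optimization over

$$\mathcal Q=\operatorname{conv}\{(W,W\otimes W):W\in\mathcal F\}.$$

**Theorem 5.4** *Let $\mathcal K$ be a finite product of copositive cones, completely positive cones and nice cones (for example, semidefinite or hyperbolicity cones), of arbitrary sizes. None of $\mathrm{Pos}_{4,6}$, $\mathrm{Pos}_{5,4}$ and $\mathcal Q$ is a linear image of an affine section of $\mathcal K$.*

**Proof.** Suppose that $D=\rho(\mathcal K\cap(c+L))$ is one of these sets, where $\rho$ is linear and $L$ is a subspace. By Theorems 4.1 and 4.2 and Lemma 2.2, the cone

$$\{(x,\tau)\in\mathcal K\times\mathbb R_+:x\in\tau c+L\}$$

has a nice lift. Under $(x,\tau)\mapsto\rho x$, its points with $\tau=0$ map to recession directions of $D$. Since $D$ is a closed cone or a compact set, the image is exactly $\operatorname{cone}D$. So $\operatorname{cone}D$ has a nice lift. For the first two sets this contradicts Theorem 5.3.

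Let $D=\mathcal Q$. We have $\mathcal F=\{xx^T:\|x\|=1\}$. Projection onto the second component maps $\operatorname{cone}\mathcal Q$ onto $\operatorname{cone}\{x^{\otimes4}:x\in\mathbb R^4\}$, which is the cone $\mathrm{Pos}_{4,4}^*$ generated by point evaluations. Thus $\mathrm{Pos}_{4,4}^*=\pi(C)$ with $C$ nice.

Choose a generically continuous $\sigma:\mathbb R^3\to C$ such that $\pi\sigma(y)$ is evaluation at $y$. Take $f_0$ from the case $(k,j)=(3,2)$, and let $F_A$ be the face of $\mathrm{Pos}_{4,4}^*$ exposed by $f_0\circ A$. This face is generated by evaluations at points of $A^{-1}\Gamma$ and at points at infinity. Regarded as a quartic form, $q\circ A$ is nonnegative at the former and zero at the latter.

Niceness therefore gives $h_A\perp C\cap\pi^{-1}F_A$ with $h_A+\pi^*(q\circ A)\in C^*$. Pairing with $\sigma(y)$ yields (5.1), contrary to Corollary 5.2. ■

## 6 Conclusion

We have characterized the pointed closed semialgebraic cones that admit a semialgebraic nice lift. After lifting, the duality theory for nice cones applies to all copositive and completely positive programs. It also applies to semi-infinite linear programs with semialgebraic data and an index set of dimension at most two. For nonnegative forms we have found the exact range in which a nice lift exists. Together, the positive and negative results show that copositive and completely positive cones cannot represent all convex semialgebraic sets.

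Our lifts of $\mathrm{COP}_n$ and $\mathrm{CP}_n$ use one block for every support, so they are exponentially large or worse. We do not know whether polynomial dimension is possible, or whether the lifting cone and its dual can both be chosen nice.

## References

[1] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[2] M. Bodirsky, M. Kummer, and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.

[3] S. Burer. On the copositive representation of binary and continuous nonconvex quadratic programs. *Math. Program.*, 120:479–495, 2009.

[4] S. Burer and H. Dong. Representing quadratically constrained quadratic programs as generalized copositive programs. *Oper. Res. Lett.*, 40:203–206, 2012.

[5] M.-D. Choi, T.-Y. Lam, and B. Reznick. Real zeros of positive semidefinite forms I. *Math. Z.*, 171:1–26, 1980.

[6] P.J.C. Dickinson. An improved characterisation of the interior of the completely positive cone. *Electron. J. Linear Algebra*, 20:723–729, 2010.

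[7] P.J.C. Dickinson. Geometry of the copositive and completely positive cones. *J. Math. Anal. Appl.*, 380:377–395, 2011.

[8] J. Gouveia, P.A. Parrilo, and R.R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38:248–264, 2013.

[9] H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. *Ann. of Math.*, 79:109–326, 1964.

[10] A. Járai. *Regularity Properties of Functional Equations in Several Variables*. Springer, 2005.

[11] A.S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[12] O.I. Kostyukova and T.V. Tchemisova. An exact explicit dual for the linear copositive programming problem. *Optim. Lett.*, 17:107–120, 2023.

[13] B.F. Lourenço. Amenable cones: error bounds without constraint qualifications. *Math. Program.*, 186:1–48, 2021.

[14] B.F. Lourenço, V. Roshchina, and J. Saunderson. Hyperbolicity cones are amenable. *Math. Program.*, 204:753–764, 2024.

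[15] OpenAI. Hyperbolicity cones without semidefinite lifts. Preprint, github.com/openai/math, October 2026.

[16] G. Pataki. On the connection of facially exposed and nice cones. *J. Math. Anal. Appl.*, 400:211–221, 2013.

[17] G. Pataki. Strong duality in conic linear programming: facial reduction and extended duals. arXiv:1301.7717, 2013.

[18] J. Peña, J.C. Vera, and L.F. Zuluaga. Completely positive reformulations for polynomial optimization. *Math. Program.*, 151:405–431, 2015.

[19] R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[20] V. Roshchina. Facially exposed cones are not always nice. *SIAM J. Optim.*, 24:257–268, 2014.

[21] C. Scheiderer. On sums of squares in local rings. *J. Reine Angew. Math.*, 540:205–227, 2001.

[22] C. Scheiderer. Semidefinite representation for convex hulls of real algebraic curves. *SIAM J. Appl. Algebra Geom.*, 2:1–25, 2018.

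[23] C. Scheiderer. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.*, 2:26–44, 2018.

[24] T. Tao. *Nonlinear Dispersive Equations*. CBMS 106, American Mathematical Society, 2006.

[25] L. Tunçel and H. Wolkowicz. Strong duality and minimal representations for cone optimization. Research Report CORR 2008-07, University of Waterloo, September 2008.

[26] Q. Zhang. Completely positive cones: are they facially exposed? *Linear Algebra Appl.*, 558:195–204, 2018.
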